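# MINIMAX RATES IN COMPONENTS OF VARIANCE MODELS WITH BOTH DISTRIBUTIONS UNKNOWN AND ANY LEVEL OF REPLICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each of $n$ random group effects is measured $r$ times with additive error, and that neither the effect distribution nor the error distribution is known. Hall and Yao (2003) gave convergence rates for fixed $r$ when the two characteristic functions have moduli of exact order $(1+|t|)^{-\alpha}$ and $(1+|t|)^{-\beta}$. What are the best rates, and how do they change as replication increases? Under the same condition, with finite variances, $\alpha>1$ and $\beta>3/2$, we determine the minimax mean integrated squared error of both densities and both distribution functions. The bounds match to within constants, simultaneously for all $n\ge3$ and $r\ge2$. Symmetry is not assumed, but the estimators use the parameters of the class. The quantities $nr^{5/2}$ and $nr^{7/2}$ emerge as effective sample sizes for separating the phases of the two characteristic functions. We deduce necessary and sufficient conditions on $r$ for ignorance of the error distribution to be harmless, and for root-$n$ estimation of the effect distribution. For fixed $r$ and all $\alpha,\beta>1$, the estimators improve each of Hall and Yao's four uniform rates by a power of $n$.

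*AMS 2020 subject classifications.* Primary 62G05, 62C20; secondary 62G07, 62J10.

*Key words and phrases.* Characteristic function, deconvolution, Hellinger distance, minimax risk, panel data, random effects, repeated measurements.

## 1. Introduction

Interlaboratory trials, reliability studies and panel surveys produce data that fall into groups, with variation both between and within the groups. The simplest model writes each observation as a group effect plus an independent error. If there are very many observations in each group, the effects and errors can almost be read off from the data. If there are only two, each component obscures the other and their distributions must be recovered by deconvolution. Most studies lie between these extremes.

Hall and Yao (2003) proved that the effect distribution $F$ and the error distribution $G$ can be estimated consistently from a fixed number $r\ge2$ of replicates. Their Theorem 4.3 gives convergence rates when both characteristic functions decay polynomially. It does not say whether those rates are optimal, or what further replication would gain.

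This paper has three aims: (1) to construct estimators whose risk is controlled uniformly in the number of groups $n$ and in $r$, under Hall and Yao's decay condition; (2) to prove that no estimators have mean integrated squared error of smaller order; and (3) to find how much replication is needed to reach natural benchmarks. We achieve these when the decay exponents satisfy $\alpha>1$ for the effects and $\beta>3/2$ for the errors. For $1<\beta\le3/2$ we obtain only upper bounds, and only for fixed $r$.

The main difficulty is that the phase of the error characteristic function at frequency $t$ is not directly observable. Group means locate the effects to within $r^{-1/2}$, which allows frequencies about $r^{1/2}$ apart to be compared. Reaching $t$ takes about $tr^{-1/2}$ such comparisons, and their errors accumulate. We give an estimator for which they accumulate only as a random walk does. We then show that this loss is unavoidable, by slowly rotating the phases of the two characteristic functions in opposite directions.

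Earlier work with unknown errors mostly keeps $r$ fixed. Li and Vuong (1998) based estimators on the identity of Kotlarski (1967), and Neumann (2007) proved consistency under weak conditions. Comte and Kappus (2015) estimated the effect density with mean integrated squared error of order $n^{-(2\alpha-1)/\{2(1+1/p)\alpha+2\beta+1\}}$. They assume $2p$ moments and conditions on derivatives of the characteristic functions, but no lower bound on the characteristic function of the effects. Uniform rates were sharpened by Kurisu and Otsu (2022) and Chen and Zhang (2025). Delaigle, Hall and Meister (2008) showed that, for symmetric errors and a sufficiently smooth effect density, estimating the error distribution costs nothing to first order. Capitao-Miniconi, Gassiat and Lehéricy (2024) obtained logarithmic rates without conditions on the error characteristic function.

For growing $r$, Jochmans and Weidner (2018) and Okui and Yanagi (2018) correct the bias of estimators built from group means. Lee and Kennedy (2026) study minimax estimation of a smooth mixing density from binomial counts, where the within-group law is known. We know of no published matching bounds, joint in $n$ and $r$, for the additive model with both distributions unknown. These are the main contribution of this paper.

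Several of our tools are borrowed. Recovering a Fourier phase from products at nearby frequencies is the idea of Knox and Thompson (1974) in speckle imaging; compare frequency marching in Bendory et al. (2018). We use medians of means over a net, as surveyed by Lugosi and Mendelson (2019). The lower bounds use the second moment method for mixtures [Ingster and Suslina (2003)] and the truncation argument of Fuk and Nagaev (1971).

## 2. Methodology

### 2.1. *Model and critical frequencies*

We observe

$$X_{js}=\mu+\xi_j+\varepsilon_{js},\qquad 1\le j\le n,\quad 1\le s\le r,\tag{2.1}$$

where $n\ge3$, $r\ge2$, $\mu$ is an unknown constant, and all the $\xi_j$ and $\varepsilon_{js}$ are independent. The $\xi_j$ have distribution $F$, density $f$ and characteristic function $\phi$. The corresponding quantities for the $\varepsilon_{js}$ are $G$, $g$ and $\psi$. For $\alpha,\beta>1$, let $\mathcal P=\mathcal P(\alpha,\beta,L)$ be the class of triples $(\mu,F,G)$ for which $F$ and $G$ have zero means and variances at most $L$, and

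$$L^{-1}\le|\phi(t)|(1+|t|)^{\alpha}\le L,\qquad L^{-1}\le|\psi(t)|(1+|t|)^{\beta}\le L\qquad\text{for all }t.\tag{2.2}$$

This is condition (4.2) of Hall and Yao (2003). Positive constants $c,C,C_0,\dots$, and those implied by $\lesssim$ and $\asymp$, depend only on $\alpha,\beta,L$ unless we say otherwise.

For $t>0$ put

$$B(t)=\frac{t^{2\beta}}{r^{3/2}},\qquad B_*(t)=\min\Big\{\frac{t^{2\alpha}}{r^{1/2}},B(t)\Big\},\qquad D(t)=\min\Big\{\frac tr,\frac{t^{(2\beta-2\alpha+1)_+}}{r^2}\Big\},$$

$$U_F(t)=\min\big[e^{t^2/r},\,1+B(t)\{1+D(t)\}\big],\qquad U_G(t)=\min\big[e^{t^2/r},\,1+(1+t/r)B_*(t)\big].\tag{2.3}$$

The functions $U_F$ and $U_G$ measure the inflation of variance at frequency $t$, relative to direct observation of the $n$ effects or the $nr$ errors. The term $D$ is the price of not knowing $G$. Define the *critical frequencies* $T_F,T_G\gtrsim1$ by

$$T_F^{2\alpha}\,U_F(T_F)=n,\qquad T_G^{2\beta}\,U_G(T_G)=nr.\tag{2.4}$$

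To make these explicit, let $\tau(N,a)=\min[N^{1/(2a)},\{r\log(e+Nr^{-a})\}^{1/2}]$, which has the order of the solution of $t^{2a}e^{t^2/r}=N$. Put

$$T_1=(nr^{3/2})^{\frac1{2\alpha+2\beta}},\quad T_2=(nr^{5/2})^{\frac1{2\alpha+2\beta+1}},\quad T_3=(nr^{7/2})^{\frac1{4\beta+1}},\quad T_4=(nr^{5/2})^{\frac1{4\beta}}.$$

Solving (2.4) term by term gives

$$\begin{aligned}T_F&\asymp\max\big[\tau(n,\alpha),\ \min\{n^{1/(2\alpha)},\,T_1,\,\max(T_2,T_3)\}\big],\\ T_G&\asymp\max\big[\tau(nr,\beta),\ \min\{(nr)^{1/(2\beta)},\,\max(T_1,T_4),\,\max(T_2,T_3)\}\big].\end{aligned}\tag{2.5}$$

(If $2\beta-2\alpha+1\le0$, then $D\le1$ and $T_3\ge T_1$, so the first formula remains valid.)

### 2.2. *Estimating characteristic functions at low frequencies*

Divide the groups into three parts, each of size at least $\lfloor n/3\rfloor$. If $r\ge3$, choose disjoint sets $\mathcal A,\mathcal B,\mathcal C$ of $k=\lfloor r/3\rfloor$ replicate indices. If $r=2$, take $k=1$, $\mathcal A=\{1\}$ and $\mathcal B=\mathcal C=\{2\}$. Write $\bar X_{j\mathcal A}$ for the mean over $\mathcal A$ in group $j$, and similarly for the other sets. Put

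$$Z_j=\bar X_{j\mathcal C}=\mu+\xi_j+\zeta_j,\qquad\kappa(u)=Ee^{-iu\zeta_j}=\psi(-u/k)^k,\qquad\phi_\mu(t)=e^{i\mu t}\phi(t).$$

Since $|\psi(v)|^2\ge1-Lv^2$, condition (2.2) provides $c_0$ such that $|\psi(v)|^2\ge e^{-c_0v^2}$ for all $v$. Hence $|\kappa(u)|^2\ge e^{-c_0u^2/k}$.

Let $H_j=Z_j-\bar X_{j\mathcal B}$ if $r\ge3$, and $H_j=Z_j-\mu$ if $r=2$. Then

$$A_0(u)\equiv Ee^{-iu(Z_j-\bar X_{j\mathcal A})}=|\kappa(u)|^2,\qquad A_1(u)\equiv E\{-iH_je^{-iu(Z_j-\bar X_{j\mathcal A})}\}=\kappa'(u)\overline{\kappa(u)}.$$

Let $\hat A_0,\hat A_1$ be the corresponding averages over the first part, with $\mu$ replaced by the mean of that part. Following Li and Vuong (1998), we estimate $\kappa$ by

$$\hat\kappa(t)=\exp\int_0^t\frac{\hat A_1(u)}{\max\{\Re\hat A_0(u),e^{-c_0u^2/k}\}}\,du.\tag{2.6}$$

Our low-frequency estimators of $\phi_\mu$ and $\psi$, again computed from the first part, are

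$$\hat\phi_0(t)=\frac{\operatorname{ave}_j e^{itZ_j}}{\hat\kappa(-t)},\qquad\hat\psi_0(t)=\frac{\operatorname{ave}_j k^{-1}\sum_{s\in\mathcal A}e^{it(X_{js}-Z_j)}}{\hat\kappa(t)}.\tag{2.7}$$

### 2.3. *Linking windows of frequencies*

Fix $t\ge r^{1/2}$. Put $b=\lceil r^{1/2}\rceil$, $M=\lceil t/b\rceil$ and $h=t/(Mb)\in[\frac12,1]$. Define windows $I_m=\{(m-1)b+1,\dots,mb\}$ for $1\le m\le M$, together with $I_0=\{0\}$ and $I_{M+1}=\{Mb\}$. For integers $l,l'$ let

$$W_j^{(1)}(l,l')=\frac1{k^2}\sum_{s\in\mathcal A}\sum_{s'\in\mathcal B}e^{ilh(X_{js}-Z_j)-il'h(X_{js'}-Z_j)},\qquad W_j^{(2)}(l,l')=\frac1k\sum_{s\in\mathcal A}e^{ilh(X_{js}-Z_j)+il'hZ_j}.$$

Both have means of the form $p(l)q(l')\kappa\{(l-l')h\}$ with $p(l)=\psi(lh)$. For the first type $q(l)=\overline{\psi(lh)}$, and for the second $q(l)=\phi_\mu(lh)$. One modification is needed when $r=2$. In $W_j^{(1)}$ we then set $Z_j=0$, so that $\zeta_j=-\mu-\xi_j$, and $\phi_\mu,\hat\phi_0$ take the places of $\kappa,\hat\kappa$.

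We use the first type if $t^{2\beta}\le rt^{2\alpha}$ and the second otherwise. Symbols without a superscript refer to the selected type. For complex unit vectors $v$ on $I_m$ and $v'$ on $I_{m'}$, where $|m-m'|\le1$, put

$$\Gamma_j(v,v')=\sum_{l,l'}v(l)v'(l')\,W_j(l,l')\big/\hat\kappa\{(l-l')h\}.\tag{2.8}$$

This estimates $(v\cdot p)(v'\cdot q)$, where $v\cdot p=\sum_lv(l)p(l)$.

The second part of the data is used to align $v$ and $v'$ with the signal. Let $R=B(t)B_*(t)$, and form as many batches of $\lceil C_1R\rceil$ groups as possible. Fix a $\frac14$-net of the unit sphere of $\mathbb C^b$ with at most $9^{2b}$ points. For $1\le m\le M$, let $(v_m,v'_m)$ be the first pair of net points, both placed on $I_m$, that maximizes the median of the moduli of the batch means of $\Gamma_j(v,v')$. Let $v_0$ and $v_{M+1}$ equal 1 on their one-point windows.

Write $\bar\Gamma$ for the average of $\Gamma_j$ over the third part, and define

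$$\hat a=\prod_{m=1}^M\frac{\bar\Gamma(v_m,v'_m)}{\bar\Gamma(v_{m-1},v'_m)},\qquad\hat\psi_1(t)=\hat a\,\frac{\bar\Gamma(v_{M+1},v'_M)}{\bar\Gamma(v_M,v'_M)},\qquad\hat\phi_1(t)=\frac{\bar\Gamma^{(2)}(v_M,v_{M+1})}{\hat a}.\tag{2.9}$$

Without noise the product telescopes to $v_M\cdot p$, because $p(0)=1$. The other two expressions then equal $\psi(t)$ and $\phi_\mu(t)$. Undefined ratios are taken to be zero, and so are $\hat\phi_1(t)$ and $\hat\psi_1(t)$ if $n<C_2bR$. The constants $C_1,C_2$, and $C_0\ge1$ below, are chosen in Section 4.1.

### 2.4. *Characteristic function inversion*

For $t\ge0$, select $\hat\phi_1(t)$ if $t\ge r^{1/2}$ and the minimum defining $U_F(C_0t)$ is attained by its second term. Otherwise select $\hat\phi_0(t)$. Multiply by $e^{-it\bar X}$, where $\bar X$ is the grand mean, and project onto the disc of radius $L(1+t)^{-\alpha}$ about zero. Call the result $\hat\phi(t)$, and put $\hat\phi(-t)=\overline{\hat\phi(t)}$. Define $\hat\psi$ in the same way from $U_G$ and $\beta$, omitting the factor $e^{-it\bar X}$.

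With $\Phi$ the standard normal distribution function, set

$$\hat f(x)=\frac1{2\pi}\int e^{-itx}\hat\phi(t)\,dt,\qquad\hat F(x)=\Phi(x)+\frac1{2\pi}\int e^{-itx}\,\frac{\hat\phi(t)-e^{-t^2/2}}{-it}\,dt,$$

and define $\hat g,\hat G$ likewise. These estimators are meant to establish what is attainable. They require $\alpha,\beta,L$, and the search over the net has cost exponential in $r^{1/2}$.

## 3. Theoretical properties

### 3.1. *Rates of convergence*

We begin with the characteristic functions.

**THEOREM 3.1.** *Let $\alpha>1$ and $\beta>3/2$. Uniformly over $\mathcal P$, $n\ge3$, $r\ge2$ and $t>0$,*

$$\begin{aligned}E|\hat\phi(t)-\phi(t)|^2&\lesssim\min\{t^{-2\alpha},\ n^{-1}\min(1,t^2)\,U_F(C_0t)\},\\ E|\hat\psi(t)-\psi(t)|^2&\lesssim\min\{t^{-2\beta},\ (nr)^{-1}\min(1,t^2)\,U_G(C_0t)\}.\end{aligned}$$

*The same bounds hold for $1<\beta\le3/2$ if the constants may depend on $r$.*

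Write $\mathcal R(f)=\inf_{\tilde f}\sup_{\mathcal P}E\int(\tilde f-f)^2$, where the infimum is over all estimators, and define $\mathcal R(g)$, $\mathcal R(F)$ and $\mathcal R(G)$ similarly. The next theorem is our main result.

**THEOREM 3.2.** *Let $\alpha>1$, $\beta>3/2$ and $L\ge L_0$, where $L_0$ depends only on $\alpha$ and $\beta$. Uniformly in $n\ge3$ and $r\ge2$,*

$$\mathcal R(f)\asymp T_F^{1-2\alpha},\qquad\mathcal R(F)\asymp n^{-1}+T_F^{-1-2\alpha},$$

$$\mathcal R(g)\asymp T_G^{1-2\beta},\qquad\mathcal R(G)\asymp(nr)^{-1}+T_G^{-1-2\beta}.$$

*The estimators of Section 2.4 attain these orders.*

For illustration, take $\alpha=\beta=2$, as for Laplace distributions, and $r\asymp n^\rho$ with $\rho$ fixed. Each density passes through four regimes.

| Range of $\rho$ | $\mathcal R(f)$ | Range of $\rho$ | $\mathcal R(g)$ |
|---|---|---|---|
| $[0,2/29]$ | $(nr^{7/2})^{-1/3}$ | $[0,2/11]$ | $(nr^{7/2})^{-1/3}$ |
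| $(2/29,2/5)$ | $(nr^{3/2})^{-3/8}$ | $(2/11,2/3)$ | $(nr^{5/2})^{-3/8}$ |
| $[2/5,1/2)$ | $(r\log n)^{-3/2}$ | $[2/3,1)$ | $(r\log n)^{-3/2}$ |
| $[1/2,\infty)$ | $n^{-3/4}$ | $[1,\infty)$ | $(nr)^{-3/4}$ |

Hall and Yao measured error in the supremum norm, to which we now turn.

**THEOREM 3.3.** *In either case covered by Theorem 3.1, with the same convention on constants,*

$$E\|\hat f-f\|_\infty\lesssim T_F^{1-\alpha},\qquad E\|\hat F-F\|_\infty\lesssim T_F^{-\alpha}+n^{-1/2}\log(2+T_F),$$

$$E\|\hat g-g\|_\infty\lesssim T_G^{1-\beta},\qquad E\|\hat G-G\|_\infty\lesssim T_G^{-\beta}+(nr)^{-1/2}\log(2+T_G).$$

*Each logarithmic term may be dropped if $r$ is fixed or the corresponding critical frequency exceeds $r$. Under the conditions of Theorem 3.2, the bounds for $f$ and $F$ are of minimax order whenever $D(T_F)>1$, and those for $g$ and $G$ are of minimax order whenever $T_G>r$.*

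For fixed $r$ we have $T_G\asymp n^{1/\nu}$ and $T_F\asymp n^{1/\max(\nu,2\alpha+2\beta)}$, where $\nu=2\beta+2\min(\alpha,\beta)+1$. Hall and Yao's bounds (4.4)–(4.7), even with their restriction (4.3) ignored, give at best the same four powers of $n^{1/(2\alpha+4\beta-1)}$. Since

$$\max(\nu,2\alpha+2\beta)\le2\alpha+2\beta+1<2\alpha+4\beta-1,$$

all four rates are improved for every $\alpha,\beta>1$. We also need only second moments.

### 3.2. *How much replication is enough?*

**COROLLARY 3.4.** *Assume the conditions of Theorem 3.2, and let $r=r_n$ be any sequence.*

(a) *Put $\sigma=\min\{1,(\beta-\alpha+\frac12)_+\}$. Then $\mathcal R(f)$ has the same order as the minimax risk over estimators that may depend on $G$ if and only if $r\gtrsim n^{2\sigma/(4\alpha+4\beta-3\sigma)}$.*

(b) *$\mathcal R(F)=O(n^{-1})$ if and only if $r\gtrsim\min\{n^{2/(2\alpha+1)}/\log n,\ n^{(4\beta-2)/(6\alpha+3)}\}$.*

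(c) *The direct-observation rate $\mathcal R(f)\asymp n^{-1+1/(2\alpha)}$ holds if and only if $r\gtrsim n^{1/\alpha}$. Likewise, $\mathcal R(g)\asymp(nr)^{-1+1/(2\beta)}$ if and only if $r\gtrsim n^{1/(\beta-1)}$.*

*The implied constants in these conditions may depend on the sequence.*

## 4. Technical details

### 4.1. *Proof of Theorem 3.1*

We measure relative error by $d(z)=\min(1,|z-1|)$. It satisfies $d(zz')\lesssim d(z)+d(z')$, $d(1/z)\lesssim d(z)$ and $d(e^z)\lesssim|z|$.

*Step 1: low frequencies.* The integrand in (2.6) differs from $A_1/A_0=\kappa'/\kappa$ by at most

$$e^{c_0u^2/k}|\hat A_1-A_1|+e^{2c_0u^2/k}|A_1|\,|\hat A_0-A_0|.$$

Here $|A_1|^2\lesssim r^{-1}$, $E|\hat A_1-A_1|^2\lesssim(nr)^{-1}$ and $E|\hat A_0-A_0|^2\lesssim n^{-1}$. By Minkowski's inequality,

$$E\sup_{|u|\le t}d\{\hat\kappa(u)/\kappa(u)\}^2\lesssim(nr)^{-1}t^2e^{Ct^2/r}.\tag{4.1}$$

The first numerator in (2.7) has mean $\phi_\mu(t)\kappa(-t)$ and variance $\lesssim n^{-1}\min(1,t^2)$. The second has mean $\psi(t)\kappa(t)$ and variance

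$$\lesssim(nk)^{-1}\{\min(1,t^2)+t^2|\psi(t)|^2\}\lesssim(nr)^{-1}\min(1,t^2).$$

Consequently, for large enough $C_0$,

$$\begin{aligned}E\,d\{\hat\phi_0(t)/\phi_\mu(t)\}^2&\lesssim n^{-1}\min(1,t^2)(1+t)^{2\alpha}e^{C_0^2t^2/r},\\ E\,d\{\hat\psi_0(t)/\psi(t)\}^2&\lesssim(nr)^{-1}\min(1,t^2)(1+t)^{2\beta}e^{C_0^2t^2/r}.\end{aligned}\tag{4.2}$$

*Step 2: a variance inequality.* Fix $t\ge r^{1/2}$ and omit it from $B,B_*,D$. Since $\beta>3/2$,

$$B\ge B_*\ge tr^{-1/2}\asymp M.\tag{4.3}$$

This is the only use of $\beta>3/2$ in the proof. If $r$ is fixed and $\beta>1$, then (4.3) holds up to a constant.

Let $\eta=\max_{|l|\le2b}d\{\kappa(lh)/\hat\kappa(lh)\}$, the maximum including both versions of $\kappa$ when $r=2$. By (4.1) and (4.2), $E\eta^2\lesssim n^{-1}$. Until the end of Step 4 we condition on the first part of the data and suppose $\eta\le1/20$, which fails with probability $\lesssim n^{-1}$. All the values of $|\hat\kappa|$ in (2.8) are then bounded away from zero.

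Both types of statistic factorize as $W(l,l')=Y(l)Y'(l')e^{-i(l-l')h\zeta}$, with $Y,Y',\zeta$ independent. Here $Y(l)=k^{-1}\sum_{s\in\mathcal A}e^{ilh\varepsilon_s}$. For the first type, $Y'(l')=k^{-1}\sum_{s\in\mathcal B}e^{-il'h\varepsilon_s}$ and we put $k'=k$. For the second, $Y'(l')=e^{il'h(\mu+\xi)}$ and we put $k'=1$.

The covariance matrix of $Y$ is dominated by the Toeplitz matrix $k^{-1}\psi\{(l_1-l_2)h\}$. Its norm is therefore at most $k^{-1}\sum_l|\psi(lh)|\lesssim1/k$. Likewise the covariance matrix of $Y'$ has norm $\lesssim1/k'$. Condition on $\zeta$ and expand $Y$ and $Y'$ about their means $p$ and $q$. For any finitely supported array $c$, this gives

$$\begin{aligned}E\Big|\sum_{l,l'}c(l,l')W(l,l')\Big|^2\lesssim{}&\frac1{kk'}\sum_{l,l'}|c(l,l')|^2+\frac1k\sum_l\Big\{\sum_{l'}|c(l,l')q(l')|\Big\}^2\\&+\frac1{k'}\sum_{l'}\Big\{\sum_l|c(l,l')p(l)|\Big\}^2+\Big\{\sum_{l,l'}|c(l,l')p(l)q(l')|\Big\}^2.\end{aligned}\tag{4.4}$$

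Let $p_m,q_m$ be the restrictions of $p,q$ to $I_m$. For unit vectors on $I_m$ and $I_{m'}$ we obtain

$$\begin{aligned}|E\Gamma_j(v,v')-(v\cdot p)(v'\cdot q)|&\le\eta\|p_m\|\,\|q_{m'}\|,\\ E|\Gamma_j(v,v')|^2&\lesssim(1/k+\|p_m\|^2)(1/k'+\|q_{m'}\|^2).\end{aligned}\tag{4.5}$$

By (2.2), for the selected type,

$$k\|p_m\|^2\gtrsim1/B\quad(0\le m\le M),\qquad k'\|q_m\|^2\gtrsim1/B_*\quad(1\le m\le M).\tag{4.6}$$

For these windows, (4.3) shows that the second bound in (4.5) is $\lesssim R\|p_m\|^2\|q_{m'}\|^2$.

*Step 3: alignment.* Suppose $n\ge C_2bR$. The number of batches is $K\asymp n/R$. Choose $C_1$ so that, by Chebyshev's inequality, a batch mean is within $\|p_m\|\|q_m\|/20$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median of the moduli is within $\|p_m\|\|q_m\|/10$ of $|v\cdot p||v'\cdot q|$, except with probability $e^{-K/8}$.

If $C_2$ is large, this holds for all windows and all pairs of net points, except with probability

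$$M9^{4b}e^{-K/8}\le Me^{-K/16}\lesssim MR/n.$$

Some pair in the net has $|v\cdot p||v'\cdot q|\ge\frac9{16}\|p_m\|\|q_m\|$, and $\frac9{16}-\frac15>\frac13$. Hence, outside the exceptional event, $a_m=v_m\cdot p$ and $a'_m=v'_m\cdot q$ satisfy

$$|a_m|\ge\|p_m\|/3,\qquad|a'_m|\ge\|q_m\|/3\qquad(1\le m\le M).\tag{4.7}$$

Also $a_0=1=\|p_0\|$.

*Step 4: accumulation of errors.* Condition on the second part too, and suppose (4.7) holds. Write

$$\bar\Gamma(v_m,v'_m)=a_ma'_m(1+e_m),\qquad\bar\Gamma(v_{m-1},v'_m)=a_{m-1}a'_m(1+e_m^*).$$

By (4.5)–(4.7), the sum $Q=\sum_m(|e_m|^2+|e_m^*|^2)$ has conditional mean $\lesssim M(R/n+\eta^2)$.

To bound the variance of $\sum_me_m$, apply (4.4) to the array that equals $v_m(l)v'_m(l')/[a_ma'_m\hat\kappa\{(l-l')h\}]$ on $I_m\times I_m$ and vanishes elsewhere. Each row and column meets at most one block. The four terms are therefore $\lesssim MBB_*$, $MB$, $MB_*$ and $M^2$, and by (4.3) each is $\lesssim MR$. The same argument applies to $\sum_me_m^*$, with blocks $I_{m-1}\times I_m$. Adding the biases, we get

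$$E\Big|\sum_m(e_m-e_m^*)\Big|^2\lesssim MR/n+M^2\eta^2.$$

Now $\hat a/a_M=\prod_m(1+e_m)/(1+e_m^*)$. If $Q\le1/4$, this has a logarithm within $Q$ of $\sum_m(e_m-e_m^*)$. Thus, whatever the value of $Q$,

$$d(\hat a/a_M)^2\lesssim\Big|\sum_m(e_m-e_m^*)\Big|^2+Q.$$

By (4.5), the remaining factors $\bar\Gamma(v_{M+1},v'_M)$ and $\bar\Gamma^{(2)}(v_M,v_{M+1})$ have relative mean squared errors $\lesssim bR/n+\eta^2$ and $\lesssim t^{2\alpha}B/n+\eta^2$, respectively. Remove the conditioning, add the exceptional probabilities, and use $M\lesssim R$. This yields

$$E\,d\{\hat\psi_1(t)/\psi(t)\}^2\lesssim\frac{(b+M)R}n,\qquad E\,d\{\hat\phi_1(t)/\phi_\mu(t)\}^2\lesssim\frac{t^{2\alpha}B+(b+M)R}n.\tag{4.8}$$

These bounds are trivial if $n<C_2bR$.

*Step 5: conclusion.* Since $b+M\asymp r^{1/2}(1+t/r)$,

$$(b+M)R\lesssim r^{-1}t^{2\beta}(1+t/r)B_*\qquad\text{and}\qquad(b+M)R\lesssim t^{2\alpha}B(1+D).$$

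Centering adds $\lesssim t^2E(\bar X-\mu)^2\lesssim t^2/n$ to the relative mean squared error of the estimator of $\phi$. After projection, the absolute error is at most $2L(1+t)^{-\alpha}$ times the relative error as measured by $d$. The same is true for $\psi$, with $\beta$ in place of $\alpha$. The theorem follows from (4.2), (4.8) and the selection rule of Section 2.4. ∎

### 4.2. *Proof of the upper bounds in Theorems 3.2 and 3.3*

The function $\{U_F(t)-1\}/t^2$ is nondecreasing. For $C_0t\le T_F$ we therefore have $U_F(C_0t)\le1+(C_0t/T_F)^2U_F(T_F)$. Also $n^{-1}\le T_F^{-2\alpha}$. Theorem 3.1 and (2.4) now give

$$E|\hat\phi(t)-\phi(t)|^2\lesssim\begin{cases}n^{-1}\min(1,t^2)+t^2T_F^{-2-2\alpha},&|t|\le T_F,\\|t|^{-2\alpha},&|t|>T_F.\end{cases}$$

Integrating this against $1$ and $t^{-2}$ gives the upper bounds for $f$ and $F$ in Theorem 3.2. Integrating its square root against $1$ and $|t|^{-1}$ gives those in Theorem 3.3. The argument for $g$ and $G$ is identical.

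If $r$ is fixed or $T_F>r$, then (4.3) implies $U_F(T_F)\gtrsim T_F^{1/2}$. Hence $n^{-1/2}\log(2+T_F)\lesssim T_F^{-\alpha}$, and similarly for $G$. ∎

### 4.3. *A bound on Hellinger distances*

From now on $\beta>3/2$ and $\mu=0$. Of the auxiliary notation in Sections 2.2–2.4 and 4.1, we keep only $b=\lceil r^{1/2}\rceil$. Integrals and densities on the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ refer to normalized Lebesgue measure.

Let $w$ be the convolution of the standard normal density with the density proportional to $\{x^{-1}\sin(x/4)\}^4$. Then $w$ is even, $w(x)\asymp(1+|x|)^{-4}$, and each derivative of $w$ is bounded by a multiple of $w$. Its characteristic function $\hat w$ is continuously differentiable, positive on $(-1,1)$ and zero elsewhere. By Poisson summation, $2\pi\sum_mw(x+2\pi m)=1$.

Put $a_0=a'_0=1$, and for $l\ne0$ put $a_l=c_1|l|^{-\beta}$ and $a'_l=c_1|l|^{-\alpha}$. Here $c_1$ is so small that each sequence sums to at most $\frac12$ over $l\neq0$. For odd real sequences $\vartheta,\theta$ bounded by 1 in modulus, define

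$$f^\circ(x)=\sum_la'_le^{i\vartheta_l-ilx},\qquad g^\circ(x)=\sum_la_le^{i\theta_l-ilx},\qquad f=wf^\circ,\qquad g=wg^\circ.$$

Both $f^\circ$ and $g^\circ$ take values in $[\frac12,\frac32]$, and

$$\phi(t)=\sum_la'_le^{i\vartheta_l}\hat w(t-l),\qquad\psi(t)=\sum_la_le^{i\theta_l}\hat w(t-l).\tag{4.9}$$

Since $\hat w'$ vanishes at the integers, $f$ and $g$ are densities with zero means. Taking real parts in (4.9) gives the lower bounds in (2.2). Thus the whole family lies in $\mathcal P$ when $L\ge L_0$.

Let $H^2=\int(p^{1/2}-\tilde p^{1/2})^2$, where $p$ and $\tilde p$ are the densities of one group under $(\vartheta,\theta)$ and $(\tilde\vartheta,\tilde\theta)$. Put $\delta'=\vartheta-\tilde\vartheta$ and $\delta=\theta-\tilde\theta$. Revealing the effect and the errors can only increase $H$, so

$$H^2\lesssim\sum_l(a'_l\delta'_l)^2+r\sum_l(a_l\delta_l)^2.\tag{4.10}$$

Above frequency $b$ we need a sharper bound, and we first transfer the problem to the circle. Fix an integer $\gamma\ge\beta+1$. Let $g_*$ be the density on $\mathbb T$ with Fourier coefficients $(1+\epsilon^2l^2)^{-\gamma}$. It is a wrapped convolution of Laplace densities, so it is continuous and positive.

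**LEMMA 4.1.** *Let $\rho$ be a density on $\mathbb T$ supported in $[-1,1]$. Draw $\Xi$ from $f^\circ$ and $u$ from $\rho$, independently. Given these, draw independent $Y_1,\dots,Y_r$ from $g^\circ(\cdot-u)$ and $Y_0^*,\dots,Y_r^*$ from $g_*(\cdot-u)$. If the constant $\epsilon$ is small enough, a randomization not depending on $(\vartheta,\theta)$ converts $Z=\Xi-u$ and these $2r+1$ variables into one group from* (2.1).

**PROOF.** Let $\iota$ be a smooth $2\pi$-periodic function with $\iota(v)=v$ on $[-1,1]$, and put

$$K(x,v)=(1-\epsilon^2\partial_v^2)^\gamma w\{x-\iota(v)\}.$$

The derivative bounds on $w$ make $K\ge0$ for small $\epsilon$. Moreover $2\pi\sum_mK(x+2\pi m,v)=1$. Convolution with $g_*$ inverts the differential operator, so $\int K(x,v)g_*(v-u)\,dv=w(x-u)$ for $|u|\le1$.

For $1\le s\le r$, choose $V_s\in Y_s+2\pi\mathbb Z$ with probabilities $2\pi K(V_s,Y_s^*)$. Choose $V_0\in Z+2\pi\mathbb Z$ with probabilities $2\pi K(-V_0,Y_0^*)$. Given $(\Xi,u)$ these variables are independent. Each $V_s-u$ with $s\ge1$ has density $g$, and $\xi=V_0+u$ takes the value $x\in\Xi+2\pi\mathbb Z$ with probability $2\pi w(x)$. Hence $\xi$ has density $f$, and the variables $V_0+V_s=\xi+(V_s-u)$ have the required joint law. ∎

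Let $c_2=\min(\frac12,\min g_*)$ and $A=2/c_2$. For $l\ne0$ put

$$\lambda_l=Ar\,a_l^2,\qquad\lambda_l^*=A(r+1)(1+\epsilon^2l^2)^{-2\gamma}.$$

Fix a smooth, even, nonnegative function $\chi$ on $\mathbb T$, supported in $[-1,1]$, with $\chi(0)=1$ and nonnegative Fourier coefficients. A normalized autocorrelation of a smooth nonnegative bump will do. Introduce the following independent objects:

- Poisson processes $\Pi,\Pi_*,\Pi_0$ on $\mathbb Z\setminus\{0\}$, with intensities $\lambda_l$, $\lambda_l^*$ and $(\lambda_l+\lambda_l^*)I(|l|\le b)$;
- an integer variable $N$ with characteristic function $\chi$, which has all moments finite;
- an integer variable $J$ with $P(J=j)$ proportional to $(a'_j)^2$.

Let $S$ be $N$ plus the sum of all the points of the three processes, counted with multiplicity.

**LEMMA 4.2.** *If $\theta_l=\tilde\theta_l=0$ for $|l|\le b$, then*

$$H^2\lesssim r^{1/2}\,E\Big[\min\Big\{1,\Big(\delta'_J+\sum_{l\in\Pi}\delta_l\Big)^2\Big\};\ J=S\Big].\tag{4.11}$$

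**PROOF.** Put $\Lambda(u)=\sum_{0<|l|\le b}(\lambda_l+\lambda_l^*)(1-\cos lu)$. Since $\beta>3/2$, we have $\Lambda(u)\asymp ru^2$ on $[-\pi,\pi]$. In Lemma 4.1 take $\rho=c_r\chi e^{-2\Lambda}$. The normalizing constant satisfies $c_r\asymp r^{1/2}$, and $\int u^2\rho\lesssim r^{-1}$.

It suffices to bound the distance in the circular experiment. There the density of the data is

$$p(z,y)=\int\rho(u)f^\circ(z+u)\prod_{s=1}^{2r+1}g_s(y_s-u)\,du,$$

where $r$ of the $g_s$ equal $g^\circ$ and the others equal $g_*$. By Jensen's inequality,

$$p(z,y)\ge\tfrac12\prod_s\check g_s(y_s),\qquad\check g_s(y)=\exp\int\rho(u)\log g_s(y-u)\,du\ge c_2.$$

Each $g_s$ is bounded above and below, so Taylor expansion of the logarithm and exponential gives

$$0\le1-\int\check g_s\lesssim\int\rho(u)\|g_s(\cdot-u)-g_s\|_2^2\,du\lesssim r^{-1}.$$

The same integral bounds $\|\check g_s-g_s\|_2^2$, up to a constant.

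Let $g_s^0$ be the part of the Fourier series of $g_s$ with $|l|\le b$. It is the same under both hypotheses, and $\|g_s-g_s^0\|_2^2\lesssim b^{1-2\beta}\lesssim r^{-1}$. Thus the density $\bar g_s=\check g_s/\int\check g_s\ge c_2$ satisfies $\|\bar g_s-g_s^0\|_2^2\lesssim r^{-1}$. For $\varphi\in L^2(\mathbb T)$ with integral $m$, we have

$$\int|\varphi|^2/\bar g_s=|m|^2+\int|\varphi-m\bar g_s|^2/\bar g_s.$$

It follows that

$$\int|\varphi|^2/\check g_s\le(1+C/r)\{|m|^2+A\|\varphi-mg_s^0\|_2^2\}.\tag{4.12}$$

Let $\omega$ denote a pair consisting of a shift $u$ and one of the two hypotheses, and let $g_{s,\omega}$ be the corresponding shifted density. Define nonnegative definite kernels

$$\mathcal K_s(\omega,\omega')=\int g_{s,\omega}\,g_{s,\omega'}/\check g_s,\qquad\mathcal L_s(\omega,\omega')=\int(g_{s,\omega}-g_s^0)(g_{s,\omega'}-g_s^0).$$

In the nonnegative definite ordering, (4.12) says that $\mathcal K_s\preceq(1+C/r)(1+A\mathcal L_s)$. By the Schur product theorem, $1+A\mathcal L_s\preceq\exp(A\mathcal L_s)$, and such inequalities may be multiplied. Hence $\prod_s\mathcal K_s\preceq C\exp(A\sum_s\mathcal L_s)$.

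Write $\theta^\omega$ for the error phases under the hypothesis in $\omega$. Parseval's identity gives

$$\begin{aligned}A\sum_s\mathcal L_s(\omega,\omega')={}&\sum_l\lambda_l\{e^{i(\theta_l^\omega-\theta_l^{\omega'})+il(u-u')}-1\}+\sum_l\lambda_l^*\{e^{il(u-u')}-1\}\\&+\Lambda(u)+\Lambda(u')+\sum_{|l|>b}(\lambda_l+\lambda_l^*).\end{aligned}$$

The last sum is bounded. The exponential of the first two sums equals $E(\Psi_\omega\overline{\Psi_{\omega'}})$, where $\Psi_\omega=\exp(iuS_1+i\sum_{l\in\Pi}\theta_l^\omega)$ and $S_1$ is the sum of the points of $\Pi$ and $\Pi_*$.

Now $H^2\le2\iint(p-\tilde p)^2/\prod_s\check g_s$. For fixed $z$, the integral over $y$ is a quadratic form in the kernel $\prod_s\mathcal K_s$. Therefore

$$H^2\lesssim E\int\Big|\int\rho(u)e^{\Lambda(u)+iuS_1}\big\{f^\circ(z+u)e^{i\sum_\Pi\theta_l}-\tilde f^\circ(z+u)e^{i\sum_\Pi\tilde\theta_l}\big\}\,du\Big|^2dz.$$

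Put $\varrho(j)=\int\rho(u)e^{\Lambda(u)+iju}\,du$. By Parseval's identity in $z$, the right-hand side equals

$$E\sum_j(a'_j)^2\,|\varrho(S_1-j)|^2\,\big|\exp\{i(\delta'_j+\textstyle\sum_\Pi\delta_l)\}-1\big|^2.$$

Finally, $\rho e^\Lambda=c_r\chi e^{-\Lambda}$, and $\chi e^{-\Lambda}$ is the characteristic function of the symmetric variable $S-S_1$. So $\varrho(j)=c_rP(S-S_1=-j)$. Also $\varrho(j)\le c_r\int\chi e^{-\Lambda}\lesssim1$. Hence $|\varrho(j)|^2\lesssim r^{1/2}P(S-S_1=-j)$, which proves (4.11). ∎

### 4.4. *Three perturbations*

We use Mecke's formula,

$$E\sum_{l\in\Pi}\varphi(l,\Pi)=\sum_l\lambda_l\,E\varphi(l,\Pi\text{ with a point added at }l),\qquad\varphi\ge0,$$

and its analogue for ordered pairs of distinct points [Last and Penrose (2017), Chapter 4]. The total intensity $\nu_l$ of our three processes is symmetric, with $\nu_l\lesssim r|l|^{-2\beta}$ and $\nu_1\gtrsim r$.

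**LEMMA 4.3.** *There is a constant $\epsilon_0\in(0,\frac12)$ with the following property. Let $T\ge b/\epsilon_0$ and $y=\epsilon_0T$, and let $S_y$ be the sum of the Poisson points of modulus at most $y$. Then*

$$P(|S_y|\ge T/8)\lesssim e^{-cT^2/r}+T^{-4\beta-1},\tag{4.13}$$

$$\max_{|j|\ge T/2}P(S=j)\lesssim r^{-1/2}e^{-cT^2/r}+rT^{-2\beta}.\tag{4.14}$$

**PROOF.** Fix $q\in(2,2\beta-1)$, so that $\sum\nu_l|l|^q\lesssim r$, and let $x>0$. For $|l|\le q/x$ we have $\cosh(xl)-1\lesssim x^2l^2$. For $q/x<|l|\le y$ we have $e^{x|l|}\le|l|^qy^{-q}e^{xy}$. Hence

$$\log Ee^{xS_y}\le C'rx^2+Cry^{-q}e^{xy}.$$

Take $x=\min\{T/(16C'r),(q-2)y^{-1}\log y\}$. The first term is then at most $xT/16$, and the second is bounded because $y^2\ge r$. Thus $P(S_y\ge T/8)\lesssim e^{-xT/16}$. This gives (4.13) when $\epsilon_0$ is small.

For (4.14), the event $|N|>T/4$ has probability $\lesssim T^{-2\beta}$. By Mecke's formula, the probability that $S=j$ and some point exceeds $y$ in modulus is at most

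$$\sum_{|l|>y}\nu_lP(S=j-l)\lesssim rT^{-2\beta}.$$

In the remaining case, $S_y=j-N$ has modulus at least $T/4$. Write $S_y$ as the sum of two independent compound Poisson variables, each with half the intensity. One of them has modulus at least $T/8$, and (4.13) applies to it. The other contains an independent Poisson summand with mean $\gtrsim r$, so its point probabilities are $\lesssim r^{-1/2}$. ∎

Let $T\ge b/\epsilon_0$ be an integer, and let $l\in(T,2T]$.

*One phase of the effect density.* Suppose $\theta=\tilde\theta=0$, and $\vartheta,\tilde\vartheta$ differ only at $\pm l$. By (4.11) and (4.14),

$$H^2\lesssim r^{1/2}P(J=l)P(S=l)\lesssim T^{-2\alpha}\{e^{-cT^2/r}+1/B(T)\}.\tag{4.15}$$

*One phase of the error density.* Suppose $\vartheta=\tilde\vartheta=0$, and $\theta,\tilde\theta$ vanish on $[-T,T]$ and differ only at $\pm l$. The integrand in (4.11) vanishes unless $\Pi$ has a point at $\pm l$. By Mecke's formula, $H^2\lesssim r^{1/2}\lambda_lP(J-S=l)$. If $J-S=l$, then one of $|J|$ and $|S|$ is at least $T/2$. Hence

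$$H^2\lesssim r^{3/2}T^{-2\beta}\Big\{T^{-2\alpha}+\max_{|j|\ge T/2}P(S=j)\Big\}\lesssim rT^{-2\beta}\{e^{-cT^2/r}+1/B_*(T)\}.\tag{4.16}$$

*Opposite rotations.* Suppose also that $T\ge r$. Take $\tilde\vartheta=\tilde\theta=0$ and

$$\theta_l=-\vartheta_l=\operatorname{sgn}(l)\min\{1,(|l|/T-1)_+\}\qquad\text{for all }l.\tag{4.17}$$

We claim that

$$H^2\lesssim r^{5/2}T^{-1-2\beta}(T^{-2\alpha}+rT^{-2\beta})\asymp r^2T^{-1-2\beta}/B_*(T).\tag{4.18}$$

Put $\Sigma=\sum_{l\in\Pi}\theta_l$. The sequence $\theta$ is odd and has Lipschitz constant $1/T$. In particular, $E\Sigma^2=\sum\lambda_l\theta_l^2\lesssim r/T^2$. Also $ES^2\lesssim r$.

Call an integer *large* if its modulus exceeds $y$. The integrand in (4.11) is $\min\{1,(\Sigma-\theta_J)^2\}$. It vanishes unless $J$ or some point of $\Pi$ exceeds $T$ in modulus. There are three cases.

(i) This is the only large value among $J$ and the points of $\Pi$. Then $J=S$ forces $|N|>T/4$, or a large point of $\Pi_*$, or $|S_y|\ge T/4$. Since $T\ge r$ and $\gamma\ge\beta+1$, (4.13) shows that the total probability is $\lesssim T^{-4\beta-1}$.

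(ii) Both $J$ and a point $l$ of $\Pi$ are large. After Mecke's formula the constraint reads $J=l+S$, so $|\theta_l-\theta_J|\le|S|/T$. The contribution is

$$\lesssim\sum_{|l|>y}\lambda_l\,E(S^2/T^2+\Sigma^2;\ J=l+S,\ |J|>y)\lesssim rT^{1-2\beta}\cdot T^{-2\alpha}\cdot rT^{-2}.$$

(iii) $J$ is not large, so $\theta_J=0$, and two points $l_1,l_2$ of $\Pi$ are large. After Mecke's formula the constraint reads $l_1+l_2=J-S$, so $|\theta_{l_1}+\theta_{l_2}|\le|J-S|/T$. The contribution is

$$\lesssim\Big(\sum_{|l|>y}\lambda_l\Big)\Big(\max_{|l|>y}\lambda_l\Big)\,T^{-2}\{r+E(J^2;|J|\le y)\}\lesssim r^2T^{-1-4\beta}(r+T^{2\beta-2\alpha}).$$

The last step uses $j^{2-2\alpha}\le j^{2-2\beta}(1+T^{2\beta-2\alpha})$ for $1\le j\le T$, together with $\beta>3/2$.

Adding the three contributions and multiplying by $r^{1/2}$ proves (4.18).

### 4.5. *Proof of the lower bounds in Theorems 3.2 and 3.3*

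If $nH^2\le1/4$, the two laws of the full sample are within $1/2$ in total variation. Every test between them then has error probabilities summing to at least $1/2$. We use this in the two-point method and in Assouad's method [Tsybakov (2009), Chapter 2].

*Two reductions.* Given an integer $T\ge2$, the *cube for $F$* is the family in which $\vartheta_l=-\vartheta_{-l}\in\{0,1\}$ for each even $l\in(T,2T]$, and all other phases vanish. By (4.9), the restriction of $\phi$ to $(l-1,l+1)$ depends on the vertex only through $\vartheta_l$. Its two versions have squared $L^2$ distance $\asymp T^{-2\alpha}$. These intervals are disjoint, and there are $\asymp T$ of them. So if $nH^2\le1/4$ for all neighboring vertices, Plancherel's identity and Assouad's method give

$$\mathcal R(f)\gtrsim T^{1-2\alpha},\qquad\mathcal R(F)\gtrsim T^{-1-2\alpha}.\tag{4.19}$$

The *cube for $G$* is defined in the same way, and yields (4.19) with $g,G,\beta$ in place of $f,F,\alpha$.

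The rotation (4.17) multiplies $\phi(t)$ by $e^{-i}$ and $\psi(t)$ by $e^{i}$ for all $t\ge2T+1$. If $nH^2\le1/4$ for this pair of hypotheses, the two-point method gives both versions of (4.19).

The rotation also gives bounds in the supremum norm. Let $K$ be a Schwartz function whose Fourier transform is nonnegative, nonzero and supported in $[3,4]$. Integrate the differences between the two hypotheses against $T\overline{K(Tx)}$, whose $L^1$ norm does not depend on $T$. The unrotated characteristic functions are positive. By Parseval's identity, $f,F,g,G$ therefore change in supremum norm by at least constant multiples of $T^{1-\alpha},T^{-\alpha},T^{1-\beta},T^{-\beta}$, respectively.

*The effect distribution.* Take $T=\lceil C_3T_F\rceil$ with $C_3$ large. In particular $cC_3^2\ge1$, and $T\ge b/\epsilon_0$ whenever $T_F>r^{1/2}$.

- If $T_F\le r^{1/2}$, then $n\le eT_F^{2\alpha}$. Use the cube and (4.10).
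- If $T_F>r^{1/2}$ and $D(T_F)\le1$, then $n\le T_F^{2\alpha}\min\{e^{T_F^2/r},3B(T_F)\}$. Use the cube and (4.15).
- If $D(T_F)>1$, then $T_F>r$, $2\beta-2\alpha+1>0$ and $n\le3T_F^{2\alpha}B(T_F)D(T_F)$. Use the rotation, noting that the last expression in (4.18) equals $1/\{T^{2\alpha}B(T)D(T)\}$.

In each case $nH^2\lesssim C_3^{-2\alpha}$, with an implied constant free of $C_3$. So $nH^2\le1/4$ for large $C_3$.

*The error distribution.* Take $T=\lceil C_3T_G\rceil$.

- If $T_G\le r^{1/2}$, then $nr\le eT_G^{2\beta}$. Use the cube and (4.10).
- If $r^{1/2}<T_G\le r$, then $nr\le T_G^{2\beta}\min\{e^{T_G^2/r},3B_*(T_G)\}$. Use the cube and (4.16).
- If $T_G>r$, then $nr^2\le3T_G^{2\beta+1}B_*(T_G)$. Use the rotation and (4.18).

In each case $nH^2\lesssim C_3^{-2\beta}$, which again suffices.

*The parametric terms.* Compare the zero phases with $\vartheta_{\pm2}=\pm cn^{-1/2}$, and separately with $\theta_{\pm2}=\pm c(nr)^{-1/2}$. By (4.9) and (4.10), for small $c$, we get $\mathcal R(F)\gtrsim n^{-1}$ and $\mathcal R(G)\gtrsim(nr)^{-1}$. This completes the proof of Theorem 3.2. The two cases that use the rotation give the lower bounds in Theorem 3.3. ∎

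### 4.6. *Proof of Corollary 3.4*

(a) If $G$ is known, then in the formula for $\hat\phi_1$ in (2.9) we may use the true $\kappa$, the vector $v_M=\bar p_M/\|p_M\|$, and $\|p_M\|$ in place of $\hat a$. By (4.5), Theorem 3.1 then holds for $\phi$ with $D$ replaced by zero. The cube for $F$ keeps $G$ fixed, so the matching lower bound also holds. The critical frequency for known $G$ thus has order $\max[\tau(n,\alpha),\min\{n^{1/(2\alpha)},T_1\}]$.

We have $T_2^{2\alpha+2\beta+1}=rT_1^{2\alpha+2\beta}$ and $T_3^{4\beta+1}=r^2T_1^{2\alpha+2\beta}$. Hence $\max(T_2,T_3)\gtrsim T_1$ if and only if $r\gtrsim T_1^\sigma$, which is the stated condition. By (2.5) it is sufficient.

If the condition fails, then $r=o(T_1^\sigma)$ along a subsequence. Along it, $T_1\le n^{1/(2\alpha)}$ and $\tau(n,\alpha)\lesssim(T_1\log n)^{1/2}=o(T_1)$. So the critical frequency for known $G$ has order $T_1$, whereas $T_F=o(T_1)$.

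(b) Put $t=n^{1/(2\alpha+1)}$. By Theorem 3.2, the requirement is $T_F\gtrsim t$. Now $\tau(n,\alpha)\gtrsim t$ if and only if $r\gtrsim t^2/\log n$, and $T_1\gtrsim t$ if and only if $r\gtrsim t^{(4\beta-2)/3}$. In the latter case $r\gtrsim t$, so $T_2\gtrsim t$ as well. The result follows from (2.5).

(c) By (2.3) and (4.3), each of $U_F(t)$ and $U_G(t)$ is bounded if and only if $t\lesssim r^{1/2}$. By (2.4), the two rates therefore hold if and only if $n\lesssim r^\alpha$ and $nr\lesssim r^\beta$, respectively. ∎

## REFERENCES

BENDORY, T., BOUMAL, N., MA, C., ZHAO, Z. and SINGER, A. (2018). Bispectrum inversion with application to multireference alignment. *IEEE Trans. Signal Process.* **66** 1037–1050.

CAPITAO-MINICONI, J., GASSIAT, É. and LEHÉRICY, L. (2024). Deconvolution of repeated measurements corrupted by unknown noise. arXiv:2409.02014.

CHEN, L. and ZHANG, M. (2025). Faster uniform convergence rates for deconvolution estimators from repeated measurements. *Econometric Theory* **41** 1196–1228.

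COMTE, F. and KAPPUS, J. (2015). Density deconvolution from repeated measurements without symmetry assumption on the errors. *J. Multivariate Anal.* **140** 31–46.

DELAIGLE, A., HALL, P. and MEISTER, A. (2008). On deconvolution with repeated measurements. *Ann. Statist.* **36** 665–685.

FUK, D. KH. and NAGAEV, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* **16** 643–660.

HALL, P. and YAO, Q. (2003). Inference in components of variance models with low replication. *Ann. Statist.* **31** 414–441.

INGSTER, YU. I. and SUSLINA, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

JOCHMANS, K. and WEIDNER, M. (2018). Inference on a distribution from noisy draws. arXiv:1803.04991.

KNOX, K. T. and THOMPSON, B. J. (1974). Recovery of images from atmospherically degraded short-exposure photographs. *Astrophys. J.* **193** L45–L48.

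KOTLARSKI, I. (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.* **20** 69–76.

KURISU, D. and OTSU, T. (2022). On the uniform convergence of deconvolution estimators from repeated measurements. *Econometric Theory* **38** 172–193.

LAST, G. and PENROSE, M. (2017). *Lectures on the Poisson Process.* Cambridge Univ. Press.

LEE, J. and KENNEDY, E. H. (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

LI, T. and VUONG, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. *J. Multivariate Anal.* **65** 139–165.

LUGOSI, G. and MENDELSON, S. (2019). Mean estimation and regression under heavy-tailed distributions: A survey. *Found. Comput. Math.* **19** 1145–1190.

NEUMANN, M. H. (2007). Deconvolution from panel data with unknown error distribution. *J. Multivariate Anal.* **98** 1955–1968.

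OKUI, R. and YANAGI, T. (2018). Kernel estimation for panel data with heterogeneous dynamics. arXiv:1802.08825.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.
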